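# When does UC-PUAL lose a positive cluster? Stationary points and unique continuation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positive-unlabelled learning; Trifurcate data; Stationary points; Quasi-analyticity

## Abstract

The positive-unlabelled (PU) classifier UC-PUAL has a convex population risk but a non-convex training objective. We ask whether training can stop at a classifier that recognises one positive cluster and abandons another. The answer depends on the kernel. All non-trivial approximate stationary points are Bayes consistent, for a suitable regularisation schedule and all data with densities, if and only if no non-zero function in the model vanishes on a set of positive measure. For radial kernels with a decreasing spectral density $s$, this means $\int^\infty t^{-2}\log(1/s(t))\,dt=\infty$. Gaussian kernels qualify, whereas Matérn kernels and some infinitely smooth kernels do not. We also construct exact strict local minimisers with error arbitrarily close to one on noise-free trifurcate data. They occur for the Gaussian kernel at sample sizes of arbitrarily high polynomial order in the dimension, and for the Laplace kernel on a fixed distribution in the plane.

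## 1. Introduction

In PU learning, a classifier is trained without any labelled negative instance. Wang, Zhu and Xue [1] designed UC-PUAL for trifurcate data, in which the negative class lies between two positive clusters. The method inserts the hinge loss for positives and the absolute loss for negatives into the unbiased PU risk.

The consistency analysis in [1] concerns a global minimiser. The objective is non-convex, however, and the optimisation theory invoked to solve it [2] concerns stationary points. The non-convexity also sits in an awkward place. The loss of a labelled instance has a concave kink at the score $-1$, and the absolute loss attracts unlabelled instances to exactly that score. A labelled instance whose score falls below $-1$ stops contributing to the gradient. It is therefore natural to ask whether a whole positive cluster can be trapped there.

The contributions of this paper are as follows.

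Firstly, we characterise the kernels for which every non-trivial approximate stationary point is consistent (Theorem 1). The condition is unique continuation.

Secondly, we reduce this condition to an integral test for radial kernels. For the Gaussian kernel, the guarantee holds throughout the usual range $\lambda\to0$, $n\lambda\to\infty$ (Theorem 2).

Finally, we exhibit exact strict local minimisers that lose a cluster although every global minimiser is consistent (Theorems 3 and 4).

All results include the unpenalised offset and the nearest-neighbour term of UC-PUAL.

## 2. Related work

### 2.1. Consistency of global minimisers

The analysis in [1] follows Steinwart's work on support vector machines [3]. The unbiased PU risk and its convex versions are due to du Plessis et al. [4,5]. Error bounds for minimisers of the unbiased and non-negative risks appear in [6,7]. These results do not cover other stationary points of a non-convex PU objective.

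### 2.2. Consistency of stationary points

Mei et al. [8] transfer smooth population landscapes to samples in finite dimension. Foster et al. [9] obtain dimension-free convergence of gradients for smooth models. They show that it fails for a single ReLU, and recover it under a margin assumption that limits the mass near the kink. Our positive result uses the same idea, but derives the required bound from the kernel and shows that the kernel condition is necessary. Other positive results for non-smooth risks rely on separation or definability assumptions [10,11].

On the negative side, Tian and Royset [12] construct random functions whose empirical local minimisers converge to a non-stationary point. Wang, Díaz and Jiang [13] also show that benign population landscapes need not transfer to non-smooth empirical risks. Here the failure occurs for a published classifier with standard kernels, it costs almost all of the classification accuracy, and it comes with a necessary and sufficient condition.

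### 2.3. Detail of UC-PUAL

Let $\mathcal X$ be a compact metric space. Let $k$ be a continuous universal kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $H$, and write $k_x=k(x,\cdot)$. The class prior $\pi\in(0,1)$ is known, and $P_X=\pi P_++(1-\pi)P_-$. We observe independent instances $x^p_1,\dots,x^p_{n_p}\sim P_+$ and $x^u_1,\dots,x^u_{n_u}\sim P_X$, with empirical measures $\hat P_p$ and $\hat P_u$. Put $n=\min(n_p,n_u)$.

We shift the score $f$ of [1] to $g=f+1$, so that $x$ is classified as positive when $g(x)\ge1$. A model $g=h_g+b_g$ is a pair in $H\times\mathbb R$, with norm $\|g\|=\|h_g\|_H+|b_g|\ge\|g\|_\infty$. Its misclassification risk is $\mathcal R(g)$.

The local similarity term is

$$\mathcal G(g)=\frac1{n_p+n_u}\sum_{\{i,j\}}w_{ij}\big(g(x_i)-g(x_j)\big)^2\le\frac{2K}{n_p+n_u}\sum_i g(x_i)^2. \tag{1}$$

The first sum runs over mutual $K$-nearest neighbours in the pooled sample, and $0\le w_{ij}\le1$. Let $\mathbf L$ be the matrix of this quadratic form. Put $\mathcal Q(g)=\|h_g\|_H^2+\tau\mathcal G(g)$, with $K$ and $\tau\ge0$ fixed. We write $\mathcal Q(\cdot,\cdot)$ and $\mathcal G(\cdot,\cdot)$ for the bilinear forms.

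After rescaling, the objective (A.1) of [1] is

$$J(g)=\lambda\mathcal Q(g)+\hat{\mathcal L}(g),\qquad \hat{\mathcal L}(g)=\hat P_u|g|+\pi\hat P_p\psi(g), \tag{2}$$

where our $\lambda$ is their $1/c'$, and

$$\psi(t)=[2-t]_+-|t|=\min\{2,\psi^+(t)\},\qquad \psi^+(t)=\max\{2-2t,-t\}.$$

The expectation of $\hat{\mathcal L}$ is the convex functional $\mathcal L(g)=\pi P_+[2-g]_++(1-\pi)P_-|g|$.

## 3. Methodology

### 3.1. Stationary points

We call $g$ an **$\varepsilon$-local minimiser** if $J(g+w)\ge J(g)-\varepsilon\|w\|$ for all sufficiently small $w$.

We call $g$ **$\varepsilon$-stationary** if there are Clarke subgradients $\sigma_j\in\partial|\cdot|(g(x_j^u))$ and $\sigma_i'\in\partial\psi(g(x_i^p))$ such that, for all $w$,

$$\Big|2\lambda\mathcal Q(g,w)+\frac1{n_u}\sum_j\sigma_jw(x^u_j)+\frac\pi{n_p}\sum_i\sigma'_iw(x^p_i)\Big|\le\varepsilon\|w\|. \tag{3}$$

By the Clarke sum rule, the first property implies the second. Our positive results assume only the weaker property, and our counterexamples have the stronger one.

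The model $g=0$ is always stationary. We therefore call $g$ **non-trivial** if it classifies at least one point of $\mathcal X$ as positive.

A **schedule** is a sequence of triples $(n_p,n_u,\lambda)$ with $\lambda\to0$ and $n\lambda\to\infty$. Fix a finite non-atomic Borel measure $\mu$ with support $\mathcal X$. A schedule is **benign** if, for every distribution with $P_X\ll\mu$ and every deterministic tolerance $\varepsilon=o(\sqrt\lambda)$,

$$\sup\{\mathcal R(g)-\mathcal R_{\rm Bayes}: g\text{ is non-trivial and }\varepsilon\text{-stationary}\}\to0$$

in probability. An empty supremum is zero, and outer probability is used where needed. We abbreviate "with probability tending to one" to w.h.p.

### 3.2. Unique continuation

We say that $k$ has **unique continuation** if every $g\in H+\mathbb R$ with $\mu\{g=0\}>0$ vanishes on all of $\mathcal X$.

**Theorem 1.** *A benign schedule exists if and only if $k$ has unique continuation. More precisely:*

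*(a) If $k$ has unique continuation, there is a sequence $\bar\lambda_n\to0$, depending only on $k$ and $\mu$, such that every schedule with $\lambda\ge\bar\lambda_n$ is benign.*

*(b) Otherwise, for each $\delta\in(0,\frac12)$ there is a distribution with $P_X\ll\mu$ and $\mathcal R_{\rm Bayes}=0$ that has the following property. For every schedule and every $\varepsilon$ with $\varepsilon/(\lambda+n^{-1/2})\to\infty$, w.h.p. there is a non-trivial $\varepsilon$-local minimiser with risk $1-2\delta$. If $\mu$ is Lebesgue measure, the distribution can be chosen trifurcate.*

Part (b) excludes benign schedules because $\lambda+n^{-1/2}=o(\sqrt\lambda)$.

### 3.3. Radial kernels

Let $\mathcal X\subset\mathbb R^d$ be the closure of a non-empty bounded open set, and let $\mu$ be Lebesgue measure. Consider the universal kernels

$$k(x,y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}s(|\omega|)\,d\omega,$$

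where $s$ is positive and non-increasing, and $s(t)=O(t^{-d-c})$ as $t\to\infty$ for some $c>0$.

**Theorem 2.** *(a) A benign schedule exists if and only if*

$$\int_1^\infty\frac{\log(1/s(t))}{t^2}\,dt=\infty. \tag{4}$$

*(b) If $s(t)=O(e^{-ct})$ for some $c>0$, every schedule is benign.*

Part (b) covers the Gaussian and inverse multiquadric kernels. Every Matérn kernel fails (4). If $s(t)\propto\exp(-t/\log^\beta t)$ for large $t$, the kernel is infinitely smooth for every $\beta>0$, but (4) holds exactly when $\beta\le1$. All these kernels satisfy the polynomial covering assumption of [1], so that assumption does not detect the distinction.

### 3.4. A convex safeguard

Let $J^+\ge J$ be the convex objective obtained by replacing $\psi$ with $\psi^+$, in the spirit of [5].

**Proposition 1.** *For every universal kernel, distribution and schedule, the excess risk tends to zero in probability, uniformly over*

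- *all $g$ with $J(g)\le\inf J^+$, which include the global minimisers of $J$;*
- *all $\varepsilon$-local minimisers of $J^+$, where $\varepsilon=o(\sqrt\lambda)$.*

Thus the tolerance in Theorem 1 is harmless once the concave kink is removed. Moreover, any descent method for $J$ is consistent if it starts at a minimiser of $J^+$.

## 4. Exact local minimisers on trifurcate data

We now set $\varepsilon=0$ and fix $\delta\in(0,\frac12)$. Along the first coordinate, each distribution below has a uniform positive cluster $W$ of mass $1-2\delta$, then a negative class of mass $\delta$, and then a positive atom $a$ of mass $\delta$. The Bayes risk is zero.

### 4.1. Gaussian kernel

In the unit ball of $\mathbb R\times\mathbb R^d$, put the negative class at $o=0$, and let

$$a=(\tfrac12,0),\qquad W=\Big\{\Big(-\tfrac12,\frac{y}{2\sqrt d}\Big):y\in\{\pm1\}^d\Big\}.$$

**Theorem 3.** *Let $k(x,x')=e^{-|x-x'|^2/2}$, and let $\kappa>0$ be any non-integer. Let $d\to\infty$ along a schedule with $n_p\asymp n_u\asymp d^\kappa$. Then w.h.p. $J$ has a non-trivial strict local minimiser with risk $1-2\delta-o(1)$. The risk of every global minimiser tends to zero in probability.*

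### 4.2. Laplace kernel

In the plane, let $r=0.1$. Split the negative class equally between $o=(0,0)$ and $z=(0,r)$, and put $a=(r,0)$ and $W=[-2\ell,-\ell]\times\{0\}$.

**Theorem 4.** *Let $k(x,x')=e^{-|x-x'|}$.*

*(a) For a sufficiently small fixed $\ell>0$ and every schedule, w.h.p. $J$ has a non-trivial strict local minimiser with risk $1-2\delta$.*

*(b) If instead $\mathcal X\subset\mathbb R$, then for every sample every local minimiser of $J$ is global.*

### 4.3. Analysis

In both constructions the negative class acts as a fulcrum: raising the score at $a$ pushes it down on $W$. The absolute loss holds $g$ at zero at unlabelled instances of $W$, and $g$ dips below zero between them. The labelled instances of $W$ therefore all lie on the flat part of $\psi$.

Theorem 3 shows that no sample size polynomial in the dimension guarantees good local minimisers, even where global minimisers have a dimension-free guarantee. It does not conflict with Theorem 2, which concerns a fixed density. Theorem 4(b) shows that dimension two is the least possible in Theorem 4(a). It also shows that Theorem 1(b) would be false with $\varepsilon=0$.

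## 5. Conclusion and future work

Approximate stationarity certifies a non-trivial UC-PUAL classifier exactly when the kernel has unique continuation. Exact local minimisers can lose a whole cluster for both the Gaussian and the Laplace kernel, and a convex initialisation avoids them.

These results describe the objective. They do not assert that a particular solver reaches a bad point from a particular start. The exact examples use distributions without densities, and it remains open whether Matérn kernels can have persistent bad exact local minimisers for a fixed smooth density.

## Appendix. Proofs

### A.1. Step 1: From the objective to the risk

The loss defining $\mathcal L$ dominates the hinge loss. Zhang's inequality [14] therefore gives

$$\mathcal R(g)-\mathcal R_{\rm Bayes}\le\mathcal L(g)-2\mathcal R_{\rm Bayes}. \tag{A.1}$$

By universality, twice the indicator of the Bayes-positive set is an $L^1(P_X)$ limit of models with values in $[0,2]$. Hence

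$$\inf\{\mathcal L(v):v\in H+\mathbb R,\ 0\le v\le2\}=2\mathcal R_{\rm Bayes}. \tag{A.2}$$

**Lemma 1.** *There is a random $\xi\ge0$ with $\mathbb E\xi\le C/\sqrt n$, for an absolute constant $C$, such that the following holds. If $J(g)\le B+\varepsilon\|g\|$ and $\zeta=\xi+\varepsilon$, then*

$$\frac\lambda2\|h_g\|_H^2+\Big(1-\frac\zeta{1-\pi}\Big)\mathcal L(g)\le B+2\xi+\frac{2\zeta^2}\lambda.$$

*In addition, every $g$ satisfies $\|g\|\le2\|h_g\|_H+\mathcal L(g)/(1-\pi)$.*

*Proof.* By symmetrisation and contraction, the empirical processes of $|g|$ and $[g]_+$ over $\|g\|\le1$ have expected suprema $O(n^{-1/2})$. Both maps are positively homogeneous, and $\|2-g\|\le2+\|g\|$. Thus $|\hat{\mathcal L}(g)-\mathcal L(g)|\le\xi(2+\|g\|)$ for all $g$.

The last assertion follows from $\mathcal L(g)\ge(1-\pi)(|b_g|-\|h_g\|_H)$. Substitute it into

$$\lambda\|h_g\|_H^2+\mathcal L(g)\le B+2\xi+\zeta\|g\|,$$

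and use $2\zeta\|h_g\|_H\le\frac\lambda2\|h_g\|_H^2+2\zeta^2/\lambda$. ∎

Along a schedule with $\varepsilon=o(\sqrt\lambda)$, we have $\zeta^2/\lambda=o_P(1)$.

*Proof of Proposition 1.* Fix $v$ as in (A.2). Then $J^+(v)=J(v)=\mathcal L(v)+o_P(1)$. In both cases

$$J(g)\le J^+(v)+\varepsilon\|v\|+\varepsilon\|g\|,$$

where the second case uses the convexity of $J^+$. Lemma 1 gives $\mathcal L(g)\le\mathcal L(v)+o_P(1)$ uniformly. Now apply (A.1) and (A.2). ∎

### A.2. Step 2: The optimality gap of a stationary point

**Lemma 2.** *If $g$ is $\varepsilon$-stationary and $v\ge0$, then*

$$J(g)\le J(v)+\varepsilon\|v-g\|+2D(g,v),\qquad D(g,v)=\pi\hat P_p(v1_{g\le0})-\hat P_u(v1_{g<0}).$$

*Proof.* At an unlabelled instance, $\sigma g=|g|$, so

$$|v|-|g|-\sigma(v-g)=(1-\sigma)v\ge2v1_{g<0}.$$

At a labelled instance,

$$\psi(v)-\psi(g)-\sigma'(v-g)\ge-2v1_{g\le0}.$$

For $g>0$ this follows from the convexity of $\psi$ on $[0,\infty)$. For $g\le0$ it follows from $\psi(g)=2$, $\sigma'\le0$, $\sigma'g=0$ and $\psi(v)\ge2-2v$. Sum these inequalities, and use (3) and the convexity of $\mathcal Q$. ∎

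Let $\mathcal C_M=\{g:\|g\|\le M,\ \max_{\mathcal X}g\ge1\}$. Call $\eta>0$ *admissible* for $(M,\gamma)$ if $\mu\{|g|\le2\eta\}\le\gamma$ for all $g\in\mathcal C_M$. Let $\mathcal N(M,\gamma)$ be the least size, over admissible $\eta$, of a uniform $\eta$-net of $\mathcal C_M$ by measurable functions. It is non-decreasing in $M$ and non-increasing in $\gamma$.

**Lemma 3.** *A schedule is benign if $\log\mathcal N(1/\lambda,\gamma)=o(n)$ for every $\gamma>0$.*

*Proof.* Lemma 2 with $v=0$ gives $J(g)\le2\pi+\varepsilon\|g\|$. By Lemma 1, $\|g\|=O_P(\lambda^{-1/2})$ uniformly over $\varepsilon$-stationary points. So w.h.p. all non-trivial ones lie in $\mathcal C_{1/\lambda}$.

Fix $v$ as in (A.2), fix $\gamma$, and take an optimal net. If $g\in\mathcal C_{1/\lambda}$ has net point $g'$, then

$$D(g,v)\le\pi\hat P_p(v1_{g'\le\eta})-\hat P_u(v1_{g'<-\eta}).$$

Since $\pi P_+\le P_X$, the population version of the right side is at most $2P_X\{|g'|\le\eta\}\le2P_X\{|g|\le2\eta\}$. Hoeffding's inequality and a union bound over the net give

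$$\sup_{g\in\mathcal C_{1/\lambda}}D(g,v)\le2\sup_{\mu(E)\le\gamma}P_X(E)+o_P(1).$$

The first term tends to zero with $\gamma$, because $P_X\ll\mu$. Lemmas 2 and 1 now give $\mathcal L(g)\le\mathcal L(v)+o_P(1)$ uniformly over non-trivial $\varepsilon$-stationary points. Apply (A.1) and (A.2). ∎

### A.3. Step 3: Proof of Theorem 1

**(a)** Closed balls of $H$ are weakly compact and equicontinuous, so $\mathcal C_M$ is compact in $C(\mathcal X)$. Suppose no $\eta$ is admissible for $(M,\gamma)$. Then there are $\eta_j\to0$ and a convergent sequence $g_j\to g$ in $\mathcal C_M$ with $\mu\{|g_j|\le2\eta_j\}>\gamma$. Since

$$\{|g_j|\le2\eta_j\}\subset\{|g|\le2\eta_j+\|g_j-g\|_\infty\},$$

we obtain $\mu\{g=0\}\ge\gamma$. This contradicts unique continuation, so $\mathcal N(M,\gamma)$ is finite.

For large $n$, let $M_n$ be the largest integer $M\le\sqrt n$ with $\log\mathcal N(M,1/M)\le\sqrt n$. Then $M_n\to\infty$, and Lemma 3 proves the claim with $\bar\lambda_n=1/M_n$.

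**(b)** Take a function $g_0\not\equiv0$ in $H+\mathbb R$ whose zero set has positive measure. Rescale it so that the open set $A=\{g_0>3\}$ is non-empty. Choose disjoint subsets $W$ and $Z$ of the zero set, each of positive measure. Spread masses $1-2\delta$, $\delta$ and $\delta$ over $W$, $Z$ and $A$ in proportion to $\mu$. Label $Z$ negative and the rest positive.

For Lebesgue measure, first shrink $A$ to a small ball and intersect the zero set with a small ball around a density point. Then split this intersection by a hyperplane normal to the line through the two centres, taking $Z$ on the side of $A$. The result is trifurcate.

The instances are almost surely distinct. By universality, some $q\in H$ equals $-1$ at the labelled instances of $W$ and $0$ at all other instances. Put $g=g_0+tq$, with $0<t\le\frac12$ and $\|tq\|\le\frac12$. Then $g$ is non-trivial and has risk $1-2\delta$. For $\|w\|<t$,

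$$\hat{\mathcal L}(g+w)-\hat{\mathcal L}(g)=\hat P_u(|w|1_{W\cup Z})+(\hat P_u-\pi\hat P_p)(w1_A).$$

Since $P_X=\pi P_+$ on $A$, the last linear functional has norm $O_P(n^{-1/2})$, by the variance bound for Hilbert-valued means. By (1), $\lambda\mathcal Q(g+w)-\lambda\mathcal Q(g)\ge-C\lambda\|w\|$. Therefore $J(g+w)\ge J(g)-O_P(\lambda+n^{-1/2})\|w\|$, uniformly over these $w$. ∎

### A.4. Step 4: Proof of Theorem 2

The space $H$ consists of restrictions of the functions $h(x)=\int e^{i\omega\cdot x}\varphi(\omega)\,d\omega$ with $\int|\varphi|^2/s<\infty$. The least value of this last integral is $\|h\|_H^2$.

**(a)** By Theorem 1, it suffices to show that (4) is equivalent to unique continuation. This step is classical harmonic analysis.

We use Beurling's theorem [15, Chapter VII.B]: if a finite complex measure $m$ on $\mathbb R$ satisfies

$$\int_1^\infty t^{-2}\log\frac1{|m|(\mathbb R\setminus(-t,t))}\,dt=\infty$$

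and its Fourier transform vanishes on a set of positive measure, then $m=0$.

Assume (4). For small $\theta>0$, the function $s(|\omega|)^{1-2\theta}$ is integrable at infinity. Monotonicity and Cauchy–Schwarz give $\int_{|\omega|\ge t}|\varphi|\le Cs(t)^\theta$ for $t\ge1$. So Beurling's theorem applies to the restriction of $g=h+b$ to any line. If $\mu\{g=0\}>0$, polar coordinates show that every $x$ lies on a line meeting $\{g=0\}$ in positive length. Hence $g(x)=0$.

If (4) fails, we use the infinite convolution construction of Ingham [16]. Put $m_j=\lceil\log(1/s(2^{j+1}))\rceil$ for $j\ge j_0$, where $j_0$ is large. By monotonicity, $\sum_j2^{-j}m_j<\infty$.

Consider a sum of independent random vectors, of which $m_j$ are uniform on $[-e\sqrt d\,2^{-j},e\sqrt d\,2^{-j}]^d$ for each $j\ge j_0$. For $2^j\le|\omega|\le2^{j+1}$, its characteristic function has modulus at most $e^{-m_j}\le s(|\omega|)$. Its density and all translates of that density thus belong to $H$. The support shrinks to a point as $j_0\to\infty$, so unique continuation fails.

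**(b)** By Cauchy–Schwarz, there are $r_0>0$ and $B\ge2$ such that every $g\in\mathcal C_M$ is holomorphic and bounded by $BM$ on the tube $\{|\operatorname{Im}z|<2r_0\}\subset\mathbb C^d$. Choose $x_0\in\mathcal X$ with $g(x_0)\ge1$. For a unit vector $e$, the function

$$U(\zeta)=\log\frac{BM}{|g(x_0+\zeta e)|}$$

is non-negative and superharmonic on $|\operatorname{Im}\zeta|<2r_0$, and $U(0)\le\log BM$.

The mean value inequality gives a point $\zeta_0$ on the top third of the circle $|\zeta|=r_0/2$ with $U(\zeta_0)\le3\log BM$. In the strip $0<\operatorname{Im}\zeta<r_0$, the function $U$ dominates the Poisson integral of its boundary values. The Poisson kernel at such points $\zeta_0$ is uniformly bounded below on bounded real intervals. With $T=\operatorname{diam}\mathcal X$, it follows that $\int_{-T}^TU\le C\log BM$. Integrating over $e$ gives

$$\int_{\mathcal X}\log\frac{BM}{|g|}\,d\mu\le C'\log BM.$$

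By Markov's inequality, $\eta=\frac12(BM)^{-C'/\gamma}$ is admissible.

Cover $\mathcal X$ by a fixed finite family of sufficiently small cubes. By Cauchy's estimates, a Taylor polynomial of degree $O(\log(M/\eta))$ approximates $g$ within $\eta/2$ on each cube. Rounding each coefficient to $O(\log(M/\eta))$ bits gives an $\eta$-net. Thus $\log\mathcal N(M,\gamma)\le C_\gamma\log^{d+1}(BM)$. Since eventually $1/\lambda\le n$, Lemma 3 applies. ∎

### A.5. Step 5: A criterion for an exact local minimiser

In both examples of Section 4, each atom $x$ has a function $\chi_x\in H$ of bounded norm that equals $1$ at $x$ and vanishes on the rest of the support. For the Laplace kernel, take smooth bumps. For the Gaussian kernel, take $e^{-|x|^2/2}$ times a quadratic in the first coordinate, whose norm does not depend on $d$. This also provides a function $\chi_W$ for the Gaussian example.

Define the convex objective that ignores the labelled instances of $W$:

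$$J^\circ(g)=\lambda\mathcal Q(g)+\hat P_u|g|+\pi\hat P_p\{a\}\,\psi^+(g(a))+2\pi\hat P_p(W).$$

Both $J$ and $J^\circ$ attain their minima. Indeed, we may restrict $h_g$ to the span of the sample's kernel functions, and both loss terms are at least $(1-\pi)|b_g|-3\|h_g\|_H$.

**Lemma 4.** *W.h.p. $J^\circ$ has a unique minimiser $g$. It vanishes at the negative atoms, and $t=g(a)$ satisfies $t\ge2$ and $\lambda t=o_P(1)$. If $g<0$ at all labelled instances of $W$, then $g$ is a non-trivial strict local minimiser of $J$.*

*Proof.* W.h.p. each atom occurs more than $K$ times, so $\mathcal G$ depends only on values on $W$. Put $\zeta=|\hat P_u\{a\}-\pi\hat P_p\{a\}|=o_P(1)$. W.h.p. $\zeta\le\hat P_u\{o\}$.

Let $g$ be any minimiser. Since $\psi^+(t)\ge-|t|$ and $|g(a)|\le|g(o)|+2\|h_g\|_H$, the inequality $J^\circ(g)\le J^\circ(0)\le2$ gives $\lambda\|h_g\|_H^2\le2+2\zeta\|h_g\|_H$. Hence

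$$\lambda\|h_g\|_H\le2\zeta+\sqrt{2\lambda}=o_P(1).$$

The derivative of the penalty along each $\chi_x$ is therefore $o_P(1)$.

At a negative atom $x$ with $g(x)\ne0$, the loss has derivative $\pm\hat P_u\{x\}$ along $\chi_x$. If $g(a)<2$, its right derivative along $\chi_a$ is at most $\hat P_u\{a\}-2\pi\hat P_p\{a\}=-\delta+o_P(1)$. W.h.p. either case contradicts minimality. In particular $g(o)=0$, so $\lambda t\le2\lambda\|h_g\|_H=o_P(1)$.

Strict convexity determines $h_g$, and $g(o)=0$ determines $b_g$. Under the last hypothesis, $J=J^\circ$ near $g$. ∎

### A.6. Step 6: Proof of Theorem 3

Identify $W$ with $\{\pm1\}^d$, and write $y^S=\prod_{i\in S}y_i$. Put $\rho=\tanh(1/(4d))$ and $c_0=(1+\rho)^{-d}$. On $W$,

$$k(y,y')=c_0\prod_i(1+\rho y_iy_i')=c_0+\tilde k(y,y'),\qquad \tilde k(y,y')=c_0\sum_{S\ne\emptyset}\rho^{|S|}y^Sy'^S.$$

The space $\tilde H$ of $\tilde k$ consists of the mean-zero functions, with $\|\phi\|_{\tilde H}^2=\sum_S\hat\phi(S)^2/(c_0\rho^{|S|})$.

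**Lemma 5.** *Let $y_1,\dots,y_N$ be independent and uniform, where $N\asymp d^\kappa$. W.h.p. their Gram matrix $\tilde{\mathbf K}$ has least eigenvalue at least a positive constant. Moreover, w.h.p. the interpolant $\phi=\sum_{j=1}^Nc_j\tilde k(y_j,\cdot)$ of the values $\phi(y_j)=1$ satisfies*

$$\|\phi\|^2_{\tilde H}\asymp N,\qquad \max_{1\le j\le N}|c_j|\le C,\qquad \Pr_y\big(|\phi(y)|>\tfrac14\big)\le N^{-2}.$$

*Proof.* We split the kernel into low and high degrees, as in Ghorbani et al. [17]. We use two published inequalities.

- Hypercontractivity [18, Chapter 9]: for $q\ge2$, $\|F\|_q^2\le\sum_S(q-1)^{|S|}\hat F(S)^2$.
- Vershynin's bound [19, Theorem 5.62]: take $N$ independent isotropic vectors of norm $\sqrt{N'}$ in $\mathbb R^{N'}$, where $N'\ge N$, and let $\Gamma$ be their Gram matrix divided by $N'$. Then $\mathbb E\|\Gamma-I\|\le C(\log N\cdot\mathbb E\max_i\sum_{l\ne i}\Gamma_{il}^2)^{1/2}$.

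Let $m=\lfloor\kappa\rfloor$, and choose $0<2\theta<\min(\kappa-m,m+1-\kappa)$. Write

$$\tilde{\mathbf K}=\Psi\Lambda\Psi^T+\nu I+E.$$

Here $\Psi=(y_j^S)_{j,\,1\le|S|\le m}$ has $p=O(d^m)$ columns, $\Lambda$ is positive diagonal, and $E$ is the off-diagonal part contributed by degrees above $m$. The number $\nu=c_0\sum_{|S|>m}\rho^{|S|}$ has a positive limit. If $m=0$, all terms containing $\Psi$ are absent.

*A good event.* We claim that w.h.p.

$$\Psi^T\Psi\succeq\tfrac N2I,\qquad \|\Psi^T\mathbf 1\|\le Nd^{-\theta},\qquad\|E\|\le d^{-\theta} \tag{A.3}$$

hold for the sample and for all its leave-one-out subsamples.

The rows of $\Psi$ are isotropic with squared norm $p$. The matrix Chernoff bound [20] gives $\Psi^T\Psi\succeq\frac{3N}4I$ except with probability $pe^{-N/(32p)}$. Also, $\mathbb E\|\Psi^T\mathbf 1\|^2=Np=o(N^2d^{-2\theta})$. Deleting a row changes $\Psi^T\Psi$ by at most $p$ and $\Psi^T\mathbf 1$ by $\sqrt p$ in norm. This proves the first two bounds.

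For the third, let $\Gamma^{(j)}$ be the normalised Gram matrix of the characters of degree $j$. Hypercontractivity with $q=\log N$ gives

$$\mathbb E\max_{i\ne l}(\Gamma^{(j)}_{il})^2=O(d^{-j}\log^jd).$$

For $m<j\le2m+2$, Vershynin's bound then gives $\mathbb E\|\Gamma^{(j)}-I\|=o(d^{-\theta})$. These matrices enter $E$ with weights at most one. The remaining degrees contribute an expected squared Frobenius norm of at most $N^2\rho^{2m+3}=O(1/d)$. The resulting bound passes to principal submatrices, which proves the claim.

*The interpolant.* Assume (A.3) and let $d$ be large. Then $\tilde{\mathbf K}\succeq\frac\nu2I$, so $\mathbf c=\tilde{\mathbf K}^{-1}\mathbf 1$ has norm $O(\sqrt N)$. The low-degree Fourier coefficients of $\phi$ form the vector $\mathbf z=\Lambda\Psi^T\mathbf c$, and

$$\Psi\mathbf z+\nu\mathbf c+E\mathbf c=\mathbf 1. \tag{A.4}$$

Take the inner product with $\Psi\mathbf z$. Since $\mathbf c^T\Psi\mathbf z\ge0$,

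$$\|\Psi\mathbf z\|^2\le\|\mathbf z\|\,\|\Psi^T\mathbf 1\|+\|\Psi\mathbf z\|\,\|E\mathbf c\|.$$

By (A.3), $\|\Psi\mathbf z\|=O(\sqrt Nd^{-\theta})$ and $\|\mathbf z\|=O(d^{-\theta})$. Equation (A.4) now gives $\|\phi\|_{\tilde H}^2=\mathbf 1^T\mathbf c=(1+o(1))N/\nu$. For fixed $q$ and large $d$, hypercontractivity gives

$$\|\phi\|_q^2\le(q-1)^m\|\mathbf z\|^2+((q-1)\rho)^{m+1}\|\phi\|_{\tilde H}^2=O(d^{-2\theta}).$$

Taking $q>2\kappa/\theta$ proves the tail bound.

The same argument applies to each leave-one-out interpolant $\phi^{(j)}$ whenever its subsample satisfies (A.3). That subsample is independent of $y_j$. A union bound gives $\max_j|\phi^{(j)}(y_j)|\le\frac14$ w.h.p. Finally, the Schur complement identity $c_j=(\tilde{\mathbf K}^{-1})_{jj}(1-\phi^{(j)}(y_j))$ bounds the coefficients. ∎

Condition on the numbers of labelled and unlabelled instances in $W$, which are w.h.p. of order $d^\kappa$. Apply Lemma 5 to the $N$ unlabelled instances $y_j$ of $W$. W.h.p. $|\phi|\le\frac14$ at every labelled instance of $W$. The eigenvalue bound also holds for the pooled instances of $W$.

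*The model without the graph term.* Consider the constraints

$$G(a)=1,\qquad G(o)=0,\qquad G(y_j)=0\quad(1\le j\le N). \tag{A.5}$$

Under these constraints, $G(x)=\langle h_G,k_x-k_o\rangle$. Let $G_0$ minimise $\|h_G\|_H$ subject to (A.5).

Let $\bar k$ be the average of $k_x$ over $W$, and put $e_1=k_a-k_o$ and $e_2=\bar k-k_o$. These functions are constant on $W$. They are therefore orthogonal to the vectors $k_x-\bar k$, $x\in W$, which span a copy of $\tilde H$. With $p_0=e^{-1/8}$, the Gram matrix of $e_1,e_2$ converges to

$$\begin{pmatrix}2-2p_0&1-p_0-p_0^2+p_0^5\\1-p_0-p_0^2+p_0^5&1-p_0^2\end{pmatrix}\approx\begin{pmatrix}0.235&-0.126\\-0.126&0.221\end{pmatrix}.$$

Its inverse $V$ thus converges, and $V_{12}$ has a positive limit.

If $\langle h_G,e_2\rangle=-\beta$, the least squared norm under (A.5) is $V_{11}-2V_{12}\beta+(V_{22}+\|\phi\|_{\tilde H}^2)\beta^2$. Minimising over $\beta$ gives

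$$G_0=-\beta(1-\phi)\ \text{ on }W,\qquad 0<\beta=\frac{V_{12}}{V_{22}+\|\phi\|_{\tilde H}^2}\asymp\frac1N.$$

Projection onto $\tilde H$ shows that the coefficient of $k_{y_j}$ in $h_{G_0}$ is $\beta c_j=O(1/N)$.

*The graph term.* Let $G=G_0+\Delta$ minimise $\mathcal Q$ under (A.5). Optimality gives $\mathcal Q(G,\Delta)=0$ and $\langle h_{G_0},h_\Delta\rangle=0$. Hence

$$\|h_\Delta\|_H^2\le\tau\sqrt{\mathcal G(G_0)\mathcal G(\Delta)}.$$

Only edges within $W$ contribute, so $\mathcal G(G_0)=O(\beta^2)$. The function $\Delta$ vanishes at both atoms and at all unlabelled instances. By (1),

$$\mathcal G(\Delta)\le\frac{2K}\pi(\pi\hat P_p-\hat P_u)(1_W\Delta^2)\le O_P(n^{-1/2})\|h_\Delta\|_H^2.$$

The last step applies the variance bound to the Hilbert–Schmidt operators $1_W(x)(k_x-k_o)^{\otimes2}$, using $P_X=\pi P_+$ on $W$.

It follows that $\|\Delta\|_\infty\le2\|h_\Delta\|_H=o_P(\beta)$. So w.h.p. $G<0$ at every point of $W$ where $|\phi|\le\frac14$. Projection onto $\tilde H$ and the pooled eigenvalue bound also show that the kernel coefficients of $h_\Delta$ on $W$ are uniformly $o_P(1/N)$.

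*Identification of the minimiser.* The kernel coefficients $\alpha_i$ of $h_G$ sum to zero, because $h_G$ lies in the span of the vectors $k_{x_i}-k_o$. By the optimality of $G$, whenever $w(a)=w(o)=0$,

$$\mathcal Q(G,w)=\sum_{j=1}^N\gamma_jw(y_j),\qquad\gamma_j=\alpha_j+\tau(\mathbf LG)_j.$$

The preceding bounds give $\max_j|\gamma_j|=O_P(1/N)$. With $t$ from Lemma 4,

$$J^\circ(tG+w)-J^\circ(tG)\ge\sum_j\Big(\frac1{n_u}-2\lambda t|\gamma_j|\Big)|w(y_j)|.$$

W.h.p. this is non-negative for all such $w$, since $\lambda t=o_P(1)$. The unique minimiser of $J^\circ$ has the form $tG+w$, so it equals $tG$. By Lemma 4, it is a strict local minimiser of $J$. It classifies both atoms correctly and misclassifies all but a fraction $N^{-2}$ of $W$.

For global minimisers, $v=2\chi_a+2\chi_W$ has bounded norm, $\mathcal L(v)=0$ and $J(v)=o_P(1)$. The constants of Lemma 1 do not depend on $d$, so that lemma and (A.1) finish the proof. ∎

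### A.7. Step 7: Proof of Theorem 4

For nodes $s_1<\dots<s_N$, let $\mathbf K=(e^{-|s_i-s_j|})$. This is the covariance matrix of a Gaussian Markov chain. Its inverse is tridiagonal with non-positive off-diagonal entries. The cardinal functions $e_i(s)=\sum_j(\mathbf K^{-1})_{ij}e^{-|s-s_j|}$ are non-negative, because they solve $e_i''=e_i$ between consecutive nodes and satisfy $e_i(s_j)=1_{i=j}$.

Integration by parts shows that every $u\in C^2[s_1,s_N]$ satisfies $u(s)=\int e^{-|s-s'|}\,d\nu_u(s')$, where

$$2\nu_u=(u-u'')\,ds+(u-u')(s_1)\,\delta_{s_1}+(u+u')(s_N)\,\delta_{s_N}.$$

Consequently,

$$(\mathbf K^{-1}u)_i=\int e_i\,d\nu_u,\qquad\text{and in particular}\qquad \mathbf K^{-1}\mathbf 1>0. \tag{A.6}$$

**(a)** We may work in the kernel's space on the whole plane, since minimisers lie in the span of the sample's kernel functions. Let $g$ and $t$ be as in Lemma 4, and write $h_g=\sum_x\alpha_xk_x$ over the distinct sample locations. Choose $\chi_z$ to vanish on the horizontal axis, independently of $\ell$.

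*The three-point problem.* Let $g^*=h^*+b^*$ minimise $\|h^*\|_H$ subject to the values $0,0,1$ at $o,z,a$. Its three kernel coefficients sum to zero. With $p=e^{-r}$ and $q=e^{-\sqrt2r}$, solving the interpolation equations gives

$$b^*=\frac{1-p}{3-4p+q}\approx0.383,\qquad\alpha_z^*=\frac12\Big(\frac1{3-4p+q}-\frac1{1-q}\Big)\approx-1.782.$$

Thus $b^*+p\alpha_z^*<0$.

*Comparison with $g$.* On the horizontal axis, take the continuous function that equals $g^*$ on $[-2\ell,0]$, is linear on $[-3\ell,-2\ell]$, and vanishes elsewhere. Since $g^*$ is Lipschitz and $g^*(o)=0$, its $H^1(\mathbb R)$ norm is $O(\sqrt\ell)$. The Laplace space on the line is $H^1(\mathbb R)$, so this function has an extension $\Theta$ to the plane with $\|\Theta\|_H=O(\sqrt\ell)$.

The model $G=g^*-\Theta+\Theta(z)\chi_z$ vanishes on $W\cup\{o,z\}$ and equals $1$ at $a$. The loss and graph terms of $J^\circ$ at $tG$ are no larger than those at $g$. Hence $\|h_g/t\|_H\le\|h_G\|_H\le\|h^*\|_H+O(\sqrt\ell)$. By the optimality of $g^*$, the difference $h_g/t-h^*$ is orthogonal to $h^*$. Therefore

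$$\|h_g/t-h^*\|_H^2=O(\sqrt\ell),$$

with an absolute constant. Since $\alpha_z=\langle h_g,\chi_z\rangle$ and $b_g=-h_g(o)$, the pair $(\alpha_z,b_g)/t$ is arbitrarily close to $(\alpha_z^*,b^*)$ when $\ell$ is small.

Put $u(s)=b_g+\alpha_z\exp(-\sqrt{s^2+r^2})$. Then

$$(u-u')(0)=b_g+p\alpha_z,\qquad(u-u'')(0)=b_g+p(1+1/r)\alpha_z.$$

For a sufficiently small fixed $\ell$, both $u-u'$ and $u-u''$ are thus negative throughout $[-2\ell,0]$.

*The maximum principle.* Take as nodes the instances in $W$, any one further point of $W$, and $s_N=0$. Set $\alpha_i=0$ at the further point. On the negative half-axis, $k_a$ is a multiple of $k_o$. So for $i<N$, (A.6) gives

$$(\mathbf K^{-1}g)_i=\alpha_i+(\mathbf K^{-1}u)_i<\alpha_i.$$

Suppose that the maximum of $g$ over the nodes is attained at some $i<N$. This maximum is non-negative, because $g(o)=0$. Then $(\mathbf K^{-1}g)_i\ge g(s_i)(\mathbf K^{-1}\mathbf 1)_i\ge0$, so $\alpha_i>0$. In particular, $s_i$ is an instance. Also $(\mathbf Lg)_i\ge0$.

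Lower $g(s_i)$ along a function in $H$ that vanishes at the other sample locations. This strictly decreases $\mathcal Q$ to first order. It contradicts the minimality of $J^\circ$ unless $s_i$ is unlabelled and $g(s_i)=0$.

Hence $g\le0$ on $W$, with strict inequality except possibly at unlabelled instances. Lemma 4 gives a strict local minimiser, and its risk is $1-2\delta$.

**(b)** Let $g$ be a local minimiser, and take the distinct sample locations as nodes. Perturbations that preserve the sample values show that $h_g=\sum_i\alpha_ik_{s_i}$ with $\sum_i\alpha_i=0$. Since $\alpha=\mathbf K^{-1}(g-b_g\mathbf 1)$, (A.6) shows that $b_g$ is an average of the sample values with positive weights.

Suppose that the least sample value $g(s_i)$ is negative. If all sample values are equal, raising the offset decreases $J$. Otherwise $b_g>g(s_i)$, and

$$\alpha_i\le(g(s_i)-b_g)(\mathbf K^{-1}\mathbf 1)_i<0.$$

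Raising the value at $s_i$ alone then decreases $\mathcal Q$ to first order and does not increase the loss. Both cases contradict local minimality.

Thus every local minimiser, and in particular a global one, lies in the convex set of models that are non-negative on the sample. On that set $J=J^+$ is convex, so every local minimiser is global. ∎
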